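# Minimum Violation Permutations via Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Violation Permutation problem asks for an order of $n$ vertices that reverses few edges of each path in a given family. Lattanzi, Svensson and Vassilvitskii introduced it to learn vertex orders for the Bellman-Ford algorithm. Their main theorem is an $O(\sqrt{n\log n\log\log n})$-approximation, whose proof rests on the feedback set rounding theorem of Seymour and of Even, Naor, Schieber and Sudan. We give a short, self-contained proof that replaces that theorem with a median split and an exchange step. The resulting algorithm is deterministic, rounds the same linear program, and has the slightly better ratio $O(\sqrt{n\log n})$.

## 1. Introduction

An algorithm that is run many times often sees inputs that resemble one another. The study of algorithms with predictions asks how to turn this resemblance into provable savings, by extracting advice from past inputs and using it on future ones (Mitzenmacher & Vassilvitskii, 2021).

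For the Bellman-Ford shortest path algorithm, a natural form of advice is the order in which to scan the vertices. One pass carries correct distances along a shortest path for as long as the path moves forward in the order, and each backward step may cost another pass. Given the shortest paths of past instances, one therefore wants an order in which none of them steps backward often.

Lattanzi et al. (2023) named this the Minimum Violation Permutation (MVP) problem and gave an $O(\sqrt{n\log n\log\log n})$-approximation for it (their Theorem 3.4). They solve a linear program, discard the edges of large fractional value, and delete a small feedback vertex set from what remains. The difficulty lies in the last step, for which they invoke the theorem of Even et al. (1998), building on Seymour (1995). The elementary region growing bound, which loses a factor $O(\log^2 n)$, would only give the ratio $O(\sqrt n\log n)$.

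We show that this difficulty can be avoided. There is no need to bound the size of the feedback vertex set. It is enough that the set has few vertices on each subpath of small fractional length. The vertices of such a subpath come already sorted, so the cycles through them can be broken cheaply by splitting at the median and recursing. Hence a feedback vertex set with too many vertices on one such subpath can be exchanged for a smaller one.

### 1.1. Our Contributions

We reprove the approximation theorem of Lattanzi et al. at full strength. The only outside tools are shortest paths, topological sorting, and the ellipsoid method for solving the linear program.

- We show, by one induction and the pigeonhole principle, how to break all cycles through a path of small fractional length (Section 3.1).
- We use this as the exchange step of a local search, and obtain an $O(\sqrt{n\log n})$-approximation for MVP (Section 3.1).
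- We record the resulting guarantee for Bellman-Ford (Section 3.2).

The bi-criteria and hardness results of Lattanzi et al. are separate statements, which we do not revisit.

### 1.2. Related Work

Three lines of work bear on our proof. The first concerns vertex orders for Bellman-Ford. Yen (1970) and Bannister & Eppstein (2012) saved constant factors in the worst case by alternating and randomizing the order. The closest work to ours is that of Lattanzi et al. (2023). We keep their linear program, their removal of edges of large value, and their way of turning a feedback vertex set into an order. What changes is the property required of that set and the way it is found.

The second is the rounding of fractional feedback sets. Seymour (1995) and Even et al. (1998) achieve a loss of $O(\log n\log\log n)$ by balancing the cost of each cut against the volume of the region that it separates. The directed low-diameter decompositions of Bringmann et al. (2025), simplified by Li (2025), reach the same loss using about $\log\log n$ scales of region size. Anand (2026) adapts Seymour's recursion to min-max layout problems such as cutwidth. Our argument does not compare a cut with the volume it encloses, and it does not need the two sides of a cut to be balanced in size.

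The third supplies the ingredients of our exchange step. Cutting at a distance between $1/3$ and $2/3$ from a terminal appears in Gupta's (2003) algorithm for directed multicut. Improving a deletion set by treating its own vertices as terminals is the idea of iterative compression (Reed et al., 2004). Chen et al. (2008) used it to reduce directed feedback vertex set to a cut problem with ordered terminals; see also Erbacher et al. (2014) and Chekuri & Madan (2017). Halving the terminals is a standard approach to such problems, and Lokshtanov et al. (2021) use it in a parameterized 2-approximation for directed feedback vertex set. These feedback set algorithms spend exponential time guessing the order or the halves. In our setting an input path provides the order.

## 2. Preliminaries

All paths and cycles are directed and simple, and a single vertex counts as a path. We write $V(P)$ for the vertex set of a path $P$, and $H[U]$ for the subgraph of $H$ induced by $U$. A *feedback vertex set* of $H$ is a set of vertices that meets every cycle of $H$.

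**Formal problem statement.** A total order $<$ *reverses* the edge $(u,v)$ if $v<u$. Let $\operatorname{dist}(<,P)$ count the edges of $P$ that $<$ reverses.

Consider a weighted digraph with a source $s$ and no negative cycle. Bellman-Ford keeps an upper estimate of each distance from $s$, initially $0$ at $s$ and $\infty$ elsewhere. In each *pass* it scans the vertices in the order $<$ and relaxes the edges entering each one. The following observation, a form of Lemma 2.1 of Lattanzi et al., motivates the problem. We use it only in Section 3.2.

**Lemma 2.1.** *If $P$ is a shortest path from $s$ to $v$, then the estimate of $v$ is correct after $1+\operatorname{dist}(<,P)$ passes.*

*Proof.* Removing the reversed edges splits $P$ into $1+\operatorname{dist}(<,P)$ increasing runs. We claim that the $j$th run is correct after pass $j$. Its first vertex is either $s$ or, by induction, follows a vertex that is correct before pass $j$ begins. That pass scans the run in path order, and so corrects each of its vertices in turn. □

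**Definition 2.2** (MVP). The input is a set $V$ of $n$ vertices and paths $P_1,\dots,P_k$ on $V$. The *cost* of a total order $<$ of $V$ is $\max_i\operatorname{dist}(<,P_i)$. The goal is to find an order of minimum cost, and we denote this minimum by $\mathrm{opt}$.

## 3. A Nearly Tight LP-Based Algorithm

Let $E$ be the union of the edge sets of the input paths. For $x\in\mathbb R^E$ and a path or cycle $Q$, write $x(Q)=\sum_{e\in Q}x_e$ for its *length*. The relaxation LP-MVP of Lattanzi et al. is

$$
\begin{array}{lll}
\text{minimize} & T\\
\text{subject to} & x(P_i)\le T & \text{for } i=1,\dots,k,\\
& x(C)\ge 1 & \text{for all cycles } C \text{ of } (V,E),\\
& x_e\ge 0 & \text{for all } e\in E.
\end{array}
$$

Every order reverses an edge of every cycle, so the indicator vector of its reversed edges is feasible with $T$ equal to its cost. Thus the LP value is at most $\mathrm{opt}$. The cycle constraints can be separated by computing a shortest cycle, so the ellipsoid method solves the program in polynomial time.

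Fix a feasible solution $(x,T)$. Let $d(u,v)$ be the distance from $u$ to $v$ in $(V,E)$ under the lengths $x$, with $d(u,v)=\infty$ if there is no path. Since a closed walk with at least one edge contains a cycle,

$$
d(u,v)+d(v,u)\ge 1\qquad\text{for all } u\ne v. \tag{1}
$$

Distances always refer to the whole graph $(V,E)$, even when we work inside a subgraph.

### 3.1. Rounding the linear program by local search

Set

$$
h=\lceil\log_2(n+1)\rceil,\qquad g=\big\lceil\sqrt{nh}\,\big\rceil,
$$

so that $n<2^h$ and $hn/g\le g$. Call an edge $e$ *light* if $x_e<1/(3g)$ and *heavy* otherwise, and let $H$ be the graph on $V$ formed by the light edges. Call a path $Q$ of $(V,E)$ *short* if $x(Q)<1/3$.

We begin with the structural fact behind the algorithm.

**Lemma 3.1.** *Let $Q$ be a short path, let $U\subseteq V$, and let $R\subseteq U\cap V(Q)$ satisfy $|R|<2^t$ for an integer $t\ge0$. In polynomial time one can find a set $X\subseteq U$ with $|X|\le t|U|/g$ such that no cycle of $H[U\setminus X]$ meets $R$.*

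*Proof.* We use induction on $t$. If $R$ is empty, as it must be when $t=0$, take $X=\emptyset$. Otherwise let $z$ be a median vertex of $R$ along $Q$. Let $R^-$ and $R^+$ be the vertices of $R$ strictly before and strictly after $z$. Each of these sets has size at most $|R|/2<2^{t-1}$.

Give each $v\in U$ the level $\ell(v)=\lfloor 3g\cdot d(z,v)\rfloor$, which may be infinite. Among the $g$ levels $g,\dots,2g-1$, choose a level $j$ that holds at most $|U|/g$ vertices. Partition $U$ into

$$
A=\{v:\ell(v)<j\},\qquad L=\{v:\ell(v)=j\},\qquad B=\{v:\ell(v)>j\}.
$$

This partition has three properties.

1. No light edge goes from $A$ to $B$, because a light edge raises the level by at most one.
2. Every $v\in U$ with $d(z,v)<1/3$ lies in $A$, because $\ell(v)<g$.
3. Every $v\in U\setminus\{z\}$ with $d(v,z)<1/3$ lies in $B$, because (1) gives $d(z,v)>2/3$ and so $\ell(v)\ge 2g$.

As $Q$ is short, properties 2 and 3 give $R^+\cup\{z\}\subseteq A$ and $R^-\subseteq B$. Apply the induction hypothesis to $(A,R^+)$ and to $(B,R^-)$, obtaining sets $X_A$ and $X_B$. Put $X=L\cup X_A\cup X_B$. Then

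$$
|X|\le \frac{|U|}{g}+(t-1)\,\frac{|A|+|B|}{g}\le\frac{t|U|}{g}.
$$

Now let $C$ be a cycle of $H[U\setminus X]$. By property 1, it lies entirely in $A$ or entirely in $B$. It therefore avoids $R^+$ and $R^-$, by the choice of $X_A$ and $X_B$. It also avoids $z$: we have $z\in A$, whereas the predecessor of $z$ on $C$ would lie in $B$ by property 3.

Each recursive call with a nonempty set uses up its median. So there are $|R|$ such calls, each requiring one shortest path computation. □

**LP-rounding algorithm.** With $U=V$ and $t=h$, Lemma 3.1 gives a set of at most $hn/g\le g$ vertices that meets every cycle of $H$ through $R$. Algorithm 1 substitutes this set for $R$ whenever $R$ has more than $g$ vertices.

---

**Algorithm 1** Rounding by Local Search

**Input:** A feasible solution $(x,T)$ of LP-MVP.
**Output:** A total order $<$ of $V$.

1. Set $S\leftarrow V$.
2. While some short subpath $Q$ of an input path has more than $g$ vertices in $S$:
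   - Let $R=S\cap V(Q)$, and obtain $X$ from Lemma 3.1 with $U=V$ and $t=h$.
   - Set $S\leftarrow(S\setminus R)\cup X$.
3. List $V\setminus S$ in a topological order of $H[V\setminus S]$, followed by $S$ in any order.

---

**Lemma 3.2.** *Algorithm 1 runs in polynomial time and returns an order of cost at most $6gT+g$.*

*Proof.* The set $S$ is always a feedback vertex set of $H$. This holds initially, and an exchange preserves it because every cycle of $H$ that meets $R$ also meets $X$. Hence Step 3 is well defined. Since $|X|\le g<|R|$, each exchange shrinks $S$, so there are at most $n$ exchanges. The loop condition can be tested by examining the $O(kn^2)$ subpaths of the input paths. The running time is therefore polynomial.

Fix an input path $P$. A light edge whose tail is outside $S$ points forward in the output order, whether or not its head is in $S$. Thus every reversed edge of $P$ is heavy or has its tail in $S$. We count the two kinds separately.

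Since $x(P)\le T$, the path has at most $3gT$ heavy edges.

For the second kind, label each vertex $v$ of $P$ with $\lfloor 3a_v\rfloor$, where $a_v$ is the length of the prefix of $P$ ending at $v$. At most $3T+1$ labels occur, and the vertices sharing a label form a short subpath. When the loop ends, each of these subpaths has at most $g$ vertices in $S$. Every vertex is the tail of at most one edge of $P$, so

$$
\operatorname{dist}(<,P)\le 3gT+(3T+1)g=6gT+g. \qquad\square
$$

The main theorem follows.

**Theorem 3.3.** *MVP has a deterministic polynomial-time approximation algorithm with ratio $7g=O(\sqrt{n\log n})$. In particular, it has an $O(\sqrt{n\log n\log\log n})$-approximation algorithm.*

*Proof.* If $(V,E)$ is acyclic, return a topological order, which has cost $0$. Otherwise $\mathrm{opt}\ge1$. Solve LP-MVP optimally, so that $T\le\mathrm{opt}$, and run Algorithm 1. By Lemma 3.2 the cost is at most $6gT+g\le 7g\cdot\mathrm{opt}$. □

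Lemma 3.2 also bounds the integrality gap of LP-MVP by $7g$, under the convention $T\ge1$ adopted by Lattanzi et al. This is within a factor $O(\sqrt{\log n})$ of their lower bound of $\sqrt n$.

### 3.2. Implications for Bellman-Ford

Suppose we are given an $n$-vertex digraph, a source $s$, and weight functions $w^1,\dots,w^k$ without negative cycles. For each $i$ and each vertex $v$ reachable from $s$, fix a shortest path $P_v^i$ from $s$ to $v$ under $w^i$. By Lemma 2.1, Bellman-Ford with the order $<$ finds all distances in any of these instances within

$$
N(<)=1+\max_{i,v}\operatorname{dist}(<,P_v^i)
$$

passes. Applying Theorem 3.3 to the at most $kn$ paths $P_v^i$ recovers Corollary 3.6 of Lattanzi et al. in the following form.

**Corollary 3.4.** *In polynomial time one can compute an order whose pass bound $N(<)$ is within a factor $O(\sqrt{n\log n})$ of the minimum over all orders.*

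## 4. Conclusion

The MVP objective looks at one path at a time, and the rounding can do the same. A feedback vertex set that admits no improving exchange along a short subpath is already good enough, so no general bound on feedback vertex sets is needed.

The logarithm in our ratio comes only from the depth of the recursion in Lemma 3.1. We leave open whether some other rounding attains $O(\sqrt n)$ and thereby matches the lower bound on the integrality gap.
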